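# Representing Models Of MSO Formulas Beyond Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kučera and Martinek (2026) proved that the models of an MSO₂ formula on a graph of bounded treewidth have a sentential decision diagram (SDD) of linear size. We replace treewidth with a sequence of combinatorial measures $\mathrm{cost}_h(G)$. For every formula there is an $h$ such that its models on any graph $G$ have a compressed SDD of size at most $\mathrm{cost}_h(G)$. This bound is linear for bounded treewidth, and also on some classes whose treewidth is almost logarithmic. Our main result is a converse which holds graph by graph. Call $G$ *$t$-tame* if, for each vertex set $K$ with $|K|\ge t$, at most $2^{t|K|}$ components of $G-K$ have neighborhood $K$. For all $h$ and $t$, a single MSO₂ formula requires size at least $\mathrm{cost}_h(G)$ on every $t$-tame graph, even in decomposable negation normal form (DNNF). We thus characterize the classes of $t$-tame graphs on which all formulas have linear size SDDs. This covers every class that excludes a topological minor. The lower bound needs no complexity assumption, and it fails if the exponential threshold in the definition of tameness is made superexponential.

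## 1 Introduction

Monadic second order logic (MSO₂) describes graph properties by quantifying over vertices, edges, and sets of them. By the theorem of Courcelle (1990), each such property can be tested in linear time on graphs of bounded treewidth. When a formula has free variables, we may want to store all its models in a form that supports counting, enumeration, and optimization. The sentential decision diagrams (SDDs) of Darwiche (2011) are one such form.

The main theorem of Kučera and Martinek (2026) gives an SDD of size $f(w+|\varphi|)\cdot n$ for a formula $\varphi$ and a graph of treewidth $w$ with $n$ vertices and edges. Earlier, Amarilli, Bourhis and Senellart (2016) represented MSO queries on such graphs by circuits of bounded treewidth. Bova and Szeider (2017) compiled circuits of bounded treewidth into compressed SDDs of linear size. In these results, the dependence on treewidth is a tower of exponentials whose height depends on the formula. For model checking, such towers were studied by Frick and Grohe (2004) and determined almost exactly by Lokshtanov et al. (2026).

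Less is known when treewidth is unbounded. The lower bounds of Amarilli, Monet and Senellart (2018) hold on every graph, and are exponential in a power of its treewidth. They concern structured deterministic circuits in decomposable negation normal form (DNNF). For bounded degree, Amarilli et al. (2020) obtain $2^{\Omega(w)}$ for general DNNFs. These bounds leave a gap between an exponential and a tower. A related gap appears in model checking, between the tractable classes of unbounded treewidth of Makowsky and Mariño (2003) and the conditional lower bound of Kreutzer and Tazari (2010).

We give upper and lower bounds in terms of the same quantity, the *cost* of a hierarchical partition of the graph. The upper bound holds for all graphs and contains the theorem of Kučera and Martinek. The lower bound holds for every *tame* graph. Tame graphs include planar graphs, graphs of bounded degree, and many dense graphs. The bounds match for the logic as a whole, although an individual formula may be easier. They lose no factor depending on $n$, so they determine exactly which tame classes admit linear size for all formulas. Treewidth cannot determine this. The size can be linear when treewidth is almost $\log n$, and $2^{\Omega(n)}$ when it is an iterated logarithm of $n$.

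The upper bound is an application of the composition method, and most of the work is in the lower bound. We use several known ideas.

- Merging parts with a small boundary is the idea of protrusion replacement (Bodlaender et al., 2016). Our hierarchies and their uncrossing are close to the well-linked superbranch decompositions used by Bertram et al. (2025).
- Lokshtanov et al. (2018) identified unbreakable graphs as the hard case of model checking. Our free sets come from the tangle matroid of Robertson and Seymour (1991).
- Defining orders through depth-first forests follows Blumensath and Courcelle (2014), and coding numbers by nested sets follows Frick and Grohe (2004).
- The use of expanders against DNNFs is due to Bova et al. (2014).

There are two new ingredients. A greedy construction of the hierarchy yields enough disjoint unbreakable sets to pay for its entire cost. An encoding then places an expander in each of these sets, with only a constant factor of overhead.

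Section 2 introduces the notation and Section 3 states the results. Section 4 proves the upper bound. Section 5 constructs the hierarchy, which Section 6 uses for the lower bound. Section 7 compares cost with treewidth and explains the need for tameness. Section 8 concludes with open questions.

## 2 Background

Let $\exp_0(k)=k$ and $\exp_{h+1}(k)=2^{\exp_h(k)}$. We call a function on the nonnegative integers *elementary* if it is bounded by some $\exp_h$. Logarithms have base two.

### 2.1 Graphs And Their Boundaries

Graphs are finite, simple, and nonempty. The *objects* of $G=(V,E)$ are the elements of $O=V\cup E$, and $n=|O|$. A vertex *touches* itself, and an edge touches its endpoints. For $A\subseteq O$, let $V(A)$ be the set of vertices touched by objects of $A$, and put
$$\partial A=V(A)\cap V(O\setminus A),\qquad \lambda(A)=|\partial A|.$$
We call $\partial A$ the *boundary* of $A$. The function $\lambda$ is invariant under complement and is submodular:
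$$\lambda(A\cup B)+\lambda(A\cap B)\le\lambda(A)+\lambda(B).$$

The *incidence graph* $I$ has vertex set $O$ and joins each edge of $G$ to its endpoints. We write $N(Y)$ for the open neighborhood of $Y$ in $I$. Every vertex of $\partial Y$ is touched by an object of $N(Y)$, so
$$\lambda(Y)\le 2|N(Y)|. \tag{1}$$

A *separation* is a pair $(Y,Y')$ with $Y\cup Y'=O$ such that $I$ has no edge between $Y\setminus Y'$ and $Y'\setminus Y$. Its *separator* is $Y\cap Y'$ and its *order* is $|Y\cap Y'|$. A set $S\subseteq O$ is *$f$-unbreakable* if, for every $k$, every separation of order $k$ satisfies $\min(|Y\cap S|,|Y'\cap S|)\le f(k)$.

### 2.2 Monadic Second Order Logic Of Graphs

MSO₂ has variables for vertices, edges, vertex sets, and edge sets. Its atoms express equality, membership, and incidence. CMSO₂ also has the atoms $|X|\equiv i\pmod p$.

We encode models as Kučera and Martinek do. A free set variable $X$ has a *decision variable* $[o\in X]$ for each object $o$ of its sort. A free object variable $x$ has decision variables $[x=o]$. The boolean function $\mathcal F_{\varphi,G}$ accepts exactly the encodings of the models of $\varphi$ in $G$.

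*Parameters* are free set variables whose values we choose. An MSO₂ formula over $I$ translates into an MSO₂ formula over $G$ with parameters. Indeed, a vertex set of $I$ is a pair consisting of a vertex set and an edge set of $G$. A depth-first forest of $G$ and its roots, given as parameters, distinguish the upper and the lower end of each edge. An edge set of $I$ is then a pair of edge sets of $G$.

### 2.3 Decision Diagrams And DNNFs

A *v-tree* is an ordered full binary tree whose leaves are boolean variables. An *SDD* is a terminal (a constant or a literal), or a decomposition $\bigvee_i(p_i\wedge s_i)$ at an inner node of the v-tree. The *primes* $p_i$ are SDDs within the left subtree which partition the assignments to its variables. The *subs* $s_i$ are SDDs within the right subtree. The size is the number of distinct terminals plus the number of prime-sub pairs in the distinct decompositions. An SDD is *compressed* if the subs of each decomposition are pairwise inequivalent.

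Given a v-tree, every function has a *canonical* compressed SDD (Darwiche, 2011). Unless the function is a terminal, take the lowest node covering the variables on which it depends. Group the assignments to the left subtree by their residual functions. The groups are the primes and the residual functions are the subs, both represented recursively.

A *DNNF* is a circuit with binary gates $\wedge,\vee$ and with literals and constants as input gates. The two inputs of each $\wedge$-gate must have disjoint sets of variables below them. The size is the number of gates. Fixing variables does not increase it. An SDD of size $s$ gives a DNNF of size at most $2s$.

## 3 Our Results

**Definition 1 (Hierarchy and cost).** A *hierarchy* of $G$ is a family $T$ of nonempty subsets of $O$, called *clusters*, any two of which are disjoint or nested. It must contain $O$ and all singletons. The *children* of a cluster are the maximal clusters properly contained in it. For $h\ge1$, let
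$$\mathrm{cost}_h(T)=\sum_{A\in T}\ \exp_h(\lambda(A))\prod_{B\text{ child of }A}\exp_h(\lambda(B)).$$
The minimum over all hierarchies of $G$ is denoted $\mathrm{cost}_h(G)$.

Note that $\mathrm{cost}_h(G)\ge n$ and $\mathrm{cost}_{h+1}(G)\ge2\,\mathrm{cost}_h(G)$. It is important that a cluster may have many children. Their number enters the cost only exponentially, whereas merging them two at a time could create large boundaries.

**Definition 2 (Tame graph).** Let $t\ge3$. A graph $G$ is *$t$-tame* if, for every $K\subseteq V$ with $|K|\ge t$, at most $2^{t|K|}$ components of $G-K$ have neighborhood exactly $K$.

A graph with no subdivision of $K_t$ is $t$-tame, since $\binom t2$ such components would provide one. Graphs with no induced $K_{1,t}$ are $t$-tame as well, and so are all graphs of connectivity at least $\log|V|$.

**Theorem 1.** *For every CMSO₂ formula $\varphi$ there is an $h$ such that, for every graph $G$, the function $\mathcal F_{\varphi,G}$ has a compressed SDD of size at most $\mathrm{cost}_h(G)$. Given any hierarchy $T$, a compressed SDD of size at most $\mathrm{cost}_h(T)$ can be built in time polynomial in $\mathrm{cost}_h(T)$.*

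**Theorem 2.** *For all $h\ge1$ and $t\ge3$ there is an MSO₂ formula $\varphi$ such that, for every $t$-tame graph $G$, every DNNF for $\mathcal F_{\varphi,G}$ has size at least $\mathrm{cost}_h(G)$.*

**Theorem 3.** *For every CMSO₂ formula $\varphi$ and every $t\ge3$ there are an $h$ and an algorithm with the following property. Given only a $t$-tame graph $G$, it builds a compressed SDD for $\mathcal F_{\varphi,G}$ of size at most $\mathrm{cost}_h(G)$, in time polynomial in $\mathrm{cost}_h(G)$.*

Theorems 1 and 2 immediately give the characterization.

**Corollary 4.** *Fix $t\ge3$. For a class of $t$-tame graphs, the following are equivalent.*

1. *Every CMSO₂ formula has compressed SDDs of size $O(n)$ on the class.*
2. *Every MSO₂ formula has DNNFs of size $O(n)$ on the class.*
3. *For every $h$, we have $\mathrm{cost}_h(G)=O(n)$ on the class.*

*The hidden constants may depend on the formula or on $h$. The equivalence also holds with $n$ replaced by any function of $G$, and with $O(n)$ replaced by $n^{O(1)}$.*

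Suppose that $G$ has treewidth $w$. Take a rooted binary tree decomposition of width $w$ in which every object has its own leaf, whose bag contains the vertices it touches. The nonempty sets of objects below the nodes form a hierarchy. Each cluster has at most two children, and its boundary lies in a bag. Hence
$$\mathrm{cost}_h(G)\le 2n\exp_h(w+1)^3, \tag{2}$$
and Theorem 1 gives the SDD bound of Kučera and Martinek.

To prove Theorem 2, we build a hierarchy by always performing the lightest available merge. If many merges have weight $\mu$, then $G$ contains many disjoint unbreakable sets of size about $\mu/2$. One formula defines an expander inside each of them simultaneously. Representing the independent sets of these expanders takes more gates than those merges contribute to the cost.

## 4 Upper Bound For SDDs

This section proves Theorem 1. Fix $\varphi$, $G$, and a hierarchy $T$.

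### 4.1 Types

Rewrite $\varphi$ so that all variables range over subsets of $O$. The atoms are $X\subseteq Y$, $X\subseteq V$, "a vertex of $X$ is an endpoint of an edge of $Y$", and congruences modulo one fixed number. Being a singleton is definable, and we require it of the sets that replace object variables. This also rejects inconsistent assignments to the decision variables. Let $r$ be the quantifier rank of the resulting formula.

For $A\subseteq O$ and a tuple $\bar X$ of subsets of $A$, the *type* $\mathrm{tp}_0(A,\bar X)$ records the truth values of all atoms on $\bar X$. For each $v\in\partial A$ and each $i$, it also records whether $v\in X_i$ and whether an edge of $X_i$ touches $v$. Put
$$\mathrm{tp}_{j+1}(A,\bar X)=\{\mathrm{tp}_j(A,\bar X,X): X\subseteq A\}.$$
Then $\mathrm{tp}_r(O,\bar X)$ determines whether $\varphi(\bar X)$ holds. For a tuple of fixed length, there are $2^{O(\lambda(A)+1)}$ types of rank zero. Hence there is an elementary function $q\ge2$, depending only on $\varphi$, such that $q(\lambda(A))$ bounds both the number of rank $r$ types on $A$ and their written length.

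**Lemma 1 (Composition).** *If $A$ is partitioned into $B_1,\dots,B_d$, then the rank $j$ types of the restrictions of $\bar X$ to the sets $B_i$ determine $\mathrm{tp}_j(A,\bar X)$.*

*Proof.* Let $j=0$. An inclusion holds if it holds in every part, and residues add up. An incidence between different parts occurs at a vertex in both their boundaries, where it is recorded. A vertex of $\partial A$ lies in the boundary of every part touching it, so its record is determined too.

For the induction step, choosing a subset of $A$ amounts to choosing a subset of each $B_i$ independently. Thus the rank $j+1$ type of $A$ consists of the rank $j$ compositions of all tuples with one member from each part's rank $j+1$ type. ∎

### 4.2 The Construction

Give each object a v-tree on its decision variables, using a dummy variable if it has none. For a cluster with children $B_1,\dots,B_d$, join their v-trees along a right path. The $i$-th node of this path has $B_i$ on its left and $B_{i+1},\dots,B_d$ on its right. We take the canonical SDD of $\mathcal F_{\varphi,G}$ for the resulting v-tree. It mentions no dummy variable, so these can be removed afterwards.

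### 4.3 Complexity Of The SDD

Let $\mathcal R_A$ be the set of boolean functions of the decision variables of $A$ that depend only on the rank $r$ type. Then $\mathcal F_{\varphi,G}\in\mathcal R_O$.

Consider a cluster $A$ with children $B_1,\dots,B_d$. Write $q_0=q(\lambda(A))$ and $q_i=q(\lambda(B_i))$. Let $\mathcal R_{A,i}$ consist of the functions obtained from $\mathcal R_A$ by fixing the variables of $B_1,\dots,B_{i-1}$. Lemma 1 gives
$$|\mathcal R_{A,i}|\le2^{q_0}q_1\cdots q_{i-1},\qquad \mathcal R_{A,d}\subseteq\mathcal R_{B_d}.$$

Take a function in $\mathcal R_{A,i}$ with $i<d$. If it depends on only one side of the $i$-th path node, it belongs to $\mathcal R_{B_i}$ or to $\mathcal R_{A,i+1}$. Otherwise its canonical decomposition has at most $q_i$ pairs, with primes in $\mathcal R_{B_i}$ and subs in $\mathcal R_{A,i+1}$. By induction from the root, the decompositions on the path of $A$ have total size at most
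$$\sum_{i<d}2^{q_0}q_1\cdots q_i\le 2^{q_0}q_1\cdots q_d .$$
Each singleton contributes at most a constant depending on $\varphi$. Choose $h$ so that $\exp_h(k)$ exceeds this constant and $2^{q(k)}$ for all $k$. The size is then at most $\mathrm{cost}_h(T)$.

To build the SDD, compute the realized types bottom-up, trying all tuples of realized types of the children. One composition takes time polynomial in $n\,q_1\cdots q_d$ by the recursion in Lemma 1. All the functions above are then tables indexed by tuples of realized types. They can be compared and decomposed in time polynomial in $\mathrm{cost}_h(T)$. This proves Theorem 1.

## 5 Constructing A Hierarchy

In this section $G$ is arbitrary. Fix $h\ge1$ and write $\tau=\exp_h$, so that $\tau(k)\ge\max(1,2k)$. Define
$$b(0)=\tau(0),\qquad s(k)=k\,\tau(2k)+2^{k+1}b(k),\qquad b(k+1)=2^{\tau(k+1)}s(k).$$
Both functions are increasing. They are elementary, because each step multiplies them by at most an elementary factor. Also $\tau\le b$, $b+\tau\le s$, and $s(k)\ge k$.

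### 5.1 Bundles

For $K\subseteq V$, the *$K$-bridges* are the classes of the equivalence on $O$ generated by touching a common vertex outside $K$. The *attachment* of a $K$-bridge $B$ is $V(B)\cap K$. A set $A$ is a union of $K$-bridges exactly when $\partial A\subseteq K$.

**Definition 3 (Bundle).** A nonempty set $A\subseteq O$ is a *bundle* if every $\partial A$-bridge contained in $A$ has attachment $\partial A$.

All singletons are bundles, and so is $O$.

**Lemma 2.**

1. *Let $P$ be a bundle with $K\cap V(P)\subseteq\partial P$. If $\partial P\not\subseteq K$, then $P$ lies in one $K$-bridge. Otherwise $P$ is a union of $K$-bridges with attachment $\partial P$.*
2. *A nonempty union of disjoint bundles with the same boundary $J$ is a bundle whose boundary lies in $J$.*
3. *Disjoint bundles with union $A$ can be grouped into at most $2^{\lambda(A)}$ bundles whose boundaries lie in $\partial A$.*

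*Proof.* (1) Each $\partial P$-bridge in $P$ is connected through vertices of $V(P)\setminus\partial P$, and these are outside $K$. A vertex of $\partial P\setminus K$ joins all these bridges. If there is no such vertex, then $K\cap V(P)=\partial P$, and they are $K$-bridges.

(2) The boundary $K$ of the union lies in $J$. If $K=J$, the claim is immediate. Otherwise, by (1), each bundle lies in one $K$-bridge. All of them touch a vertex of $J\setminus K$, so the union is a single $K$-bridge, with attachment $K$.

(3) Let $K=\partial A$. For $J\subseteq K$, let $A_J$ be the union of the $K$-bridges in $A$ with attachment $J$. These are also $J$-bridges. Every vertex of $J$ is touched by an object outside $A$, so a nonempty $A_J$ has boundary $J$ and is a bundle. Each given bundle $P$ satisfies $K\cap V(P)\subseteq\partial P$. By (1), it lies in a single $A_J$. ∎

### 5.2 The Procedure

We maintain a partition of $O$ into bundles, called *pieces*, and a set $U\subseteq O$ of *tokens*. The *weight* of a set $Y$ is $\omega(Y)=|Y\cap U|$. Initially the pieces are the singletons and $U=O$. A singleton piece always has weight one. Every other piece $P$ will satisfy
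$$\omega(P)=\tau(\lambda(P)),\qquad \omega(Y)\le\lambda(Y)\ \text{ for all }Y\subseteq P\text{ with }\lambda(Y)<\lambda(P). \tag{3}$$

A union of pieces $A$ is *reducible* if it is a bundle and $\omega(A)>b(\lambda(A))$. It then contains at least two pieces. A *step* chooses a reducible set $A$ of minimum weight $\mu$ and makes it a single piece. It discards tokens of $A$ so that (3) holds, which Lemma 4 shows to be possible. We call $\mu$ the weight of the step.

When no reducible set remains, we have $\omega(O)\le b(0)$. The output hierarchy $T$ consists of $O$ and all sets that were pieces at some time.

### 5.3 Correctness

The next three lemmas refer to the state just before a step of weight $\mu$. For $Y\subseteq O$, let $Y^*$ be the union of the pieces $P$ with $\omega(Y\cap P)\ge\omega(P)/2$.

**Lemma 3 (Rounding).** *Let $k=\lambda(Y)$ and suppose that $s(k)<\mu$. Then*
$$\lambda(Y^*)\le k,\qquad |\omega(Y)-\omega(Y^*)|\le k\,\tau(2k)+2^kb(k).$$
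*If moreover $\omega(Y^*)<\mu$, then $\omega(Y)\le s(k)$.*

*Proof.* Call a piece *crossed* if it meets both $Y$ and its complement. A crossed piece $P$ satisfies (3). A subset with at least half its tokens has weight at least $\lambda(P)$, and therefore has boundary size at least $\lambda(P)$. If $Y\cap P$ is such a subset, submodularity gives $\lambda(Y\cup P)\le\lambda(Y)$. Otherwise the same argument for the complement gives $\lambda(Y\setminus P)\le\lambda(Y)$. Rounding the pieces one at a time proves $\lambda(Y^*)\le k$.

Rounding one crossed piece changes the weight by at most $\tau(2k)$. This is clear if $\lambda(P)\le2k$. Otherwise we use
$$\lambda(Y\cap P)+\lambda(P\setminus Y)\le\lambda(P)+2k.$$
This holds because a vertex outside $\partial Y$ is counted at most once on the left, and only if it lies in $\partial P$. The side with at least half the tokens contributes at least $\lambda(P)$. The other side thus has boundary size at most $2k<\lambda(P)$, and by (3) it has at most $2k$ tokens.

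Let $K=\partial Y$. At most $k$ pieces $P$ have a vertex of $K$ in $V(P)\setminus\partial P$. By Lemma 2(1), every other crossed piece has $\partial P\subseteq K$. For each $J\subseteq K$, the pieces with boundary $J$ have total weight at most $b(k)$. Otherwise, collect them one at a time until the weight exceeds $b(k)$. By Lemma 2(2), the result is a reducible set of weight at most $b(k)+\tau(k)<\mu$, a contradiction. This proves the bound on the difference.

Finally, suppose that $\omega(Y^*)<\mu$. Then none of the groups into which Lemma 2(3) divides $Y^*$ is reducible. Hence $\omega(Y^*)\le2^kb(k)$, and $\omega(Y)\le s(k)$. ∎

**Lemma 4 (Choice of tokens).** *The chosen set $A$ contains $\tau(\lambda(A))$ tokens for which (3) holds.*

*Proof.* Let $r=\lambda(A)$. If $r=0$, any $\tau(0)$ tokens will do, so assume $r\ge1$. Consider $Y\subseteq A$ with $\lambda(Y)<r$. Since $s(r-1)\le b(r)<\mu$, Lemma 3 applies. We have $Y^*\subseteq A$ and $\lambda(Y^*)<r$, so $Y^*$ omits a piece of $A$ and $\omega(Y^*)<\mu$. Therefore $\omega(Y)\le s(r-1)$.

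For $Z\subseteq A$, put $\rho(Z)=\min\{\lambda(Y):Z\subseteq Y\subseteq A\}$. By submodularity, the minimizing sets are closed under union. Let $\mathrm{cl}(Z)$ be the largest one. An object $z\in A$ is outside $\mathrm{cl}(Z)$ exactly when $\rho(Z\cup\{z\})>\rho(Z)$.

Choose tokens of $A$ one at a time. Each must be new, and must avoid $\mathrm{cl}(Z)$ for every set $Z$ of earlier choices with $\rho(Z)<r$. After $j<\tau(r)$ choices, the number of excluded tokens is at most
$$j+2^js(r-1)\le b(r)<\omega(A).$$
Hence $\tau(r)$ choices are possible.

Suppose that $Y\subseteq A$ has $\lambda(Y)<r$ and contains the chosen tokens $z_1,\dots,z_j$, in order of choice. Every prefix of this sequence has $\rho\le\lambda(Y)<r$. So $\rho$ strictly increases along the prefixes, and $j\le\lambda(Y)$. ∎

**Lemma 5 (Gap).** *Let $m=\lceil\mu/2\rceil$ and $g(k)=s(2k)$. Then $|U|\ge m$, and every $Y\subseteq O$ with $\omega(Y)<m$ satisfies $\omega(Y)\le g(|N(Y)|)$.*

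*Proof.* Clearly $|U|\ge\mu\ge m$. Let $k=\lambda(Y)$, and note that $\omega(Y)<\mu/2$. If $s(k)\ge\mu/2$, then $\omega(Y)\le s(k)$. Otherwise Lemma 3 gives $\omega(Y^*)\le\omega(Y)+s(k)<\mu$, and again $\omega(Y)\le s(k)$. Now apply (1). ∎

### 5.4 Complexity Of The Hierarchy

Put $\theta=\tau(2)$. Every piece satisfies $\tau(\lambda(P))\le\theta^{\omega(P)}$, and the set chosen in a step satisfies $\tau(\lambda(A))<\mu\le\theta^\mu$. The contributions to $\mathrm{cost}_h(T)$ are therefore at most

- $\theta$ for a singleton,
- $\theta^{2\mu}$ for a cluster created by a step of weight $\mu$,
- $\theta^{2b(0)}$ for $O$, if it is added at the end.

**Lemma 6.** *A step of weight $\mu$ can be performed in time $2^{O(\mu)}n^{O(1)}$.*

*Proof.* For $K\subseteq V$, group the pieces by the equivalence generated by touching a common vertex outside $K$. Call the unions of the groups *$K$-classes*. A reducible set with boundary $K$ is a union of $K$-classes, each of which is a bundle with boundary $K$.

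We list candidates for $K$ by branching. Start by collecting any one piece. For an undecided boundary vertex of a collected piece, either put it into $K$ or collect all pieces touching it. Abandon the branch when the collected weight exceeds $\mu$. Since $\lambda(P)\le2\omega(P)$, each branch makes at most $2\mu$ decisions. The boundary of every reducible set of weight at most $\mu$ is among the at most $n4^\mu$ candidates.

For each candidate, consider the $K$-classes that are bundles with boundary $K$. Subset-sum dynamic programming finds a lightest union of them with weight above $b(|K|)$, if one exists. It is reducible by Lemma 2(2). We try $\mu=1,2,\dots$ until a reducible set of weight at most $\mu$ appears. Finally, the choice in Lemma 4 involves at most $2^{\tau(r)}\le2^\mu$ sets $Z$, and $\rho$ is computed by submodular minimization. ∎

## 6 A Lower Bound For DNNFs

We keep the notation of Section 5 and put $f(k)=2g(3k)$. This function is elementary and depends only on $h$. Fix a state just before a step, with $U$ and $m$ as in Lemma 5. Assume that $G$ is $t$-tame and that $m>f(t)$. Let $\kappa\ge t$ be the largest integer with $f(\kappa)<m$. We work in the incidence graph $I$.

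### 6.1 Finding Unbreakable Sets

**Lemma 7.** *There are disjoint connected sets $C_i$ in $I$ and subsets $S_i\subseteq C_i$ such that $|S_i|\ge m$ and $\sum_i|S_i|\ge|U|/(m+1)$. Moreover, every separation of order $k\le\kappa$ has a side with at most $f(k)$ elements of $S_i$.*

*Proof.* We maintain a set $X$ of deleted objects and a partition of $O\setminus X$ into pairwise nonadjacent *parts*. At first, $O$ is the only part. A separation $(Y,Y')$ of order $k\le\kappa$ *splits* a part $A$ if both $A\setminus Y$ and $A\setminus Y'$ have more than $g(3k)$ tokens. While a split exists, take one of least order. Replace $A$ with these two sets and add $A\cap Y\cap Y'$ to $X$.

The orders used never decrease, since a separation splitting a subset also splits the whole set. A split of order $k$ increases $|X|$ by at most $k$. It increases $\sum_A|N(A)|$ by at most $2k$, because a neighbor of a new part outside the separator is an old neighbor, and is adjacent to only one of the new parts.

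*Counting the parts.* Let $q$ be the final number of parts. For a final part $A$, let $k(A)$ be the order of the split that created it, or zero if there was no split. Then $\omega(A)>g(3k(A))$. Put $\sigma=\sum_Ak(A)$. The splits are the inner nodes of a full binary tree, so each can be assigned its own leaf below it. Their orders thus sum to at most $\sigma$, which gives
$$|X|\le\sigma,\qquad\sum_A|N(A)|\le2\sigma .$$
Call $A$ *good* if $|N(A)|\le3k(A)$, and let $q_0$ be the number of good parts. The other parts contribute at most $2\sigma/3$ to $\sigma$, so $\sigma\le3\kappa q_0$. A part with $k(A)=0$ has no neighbors and is good, so $q\le q_0+\sigma$. Since $6\kappa\le f(\kappa)<m$, we obtain
$$\sigma+q\le mq_0. \tag{4}$$

We need the following observation.

(∗) Suppose that some components of $I[A]$ each have fewer than $m$ tokens, and that their neighborhoods lie in one set of size $j\le3\kappa$. Then together they have at most $g(j)$ tokens.

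Indeed, each has at most $g(j)<m/2$ tokens by Lemma 5. If we add them one at a time, each new union has fewer than $m$ tokens, and hence again at most $g(j)$. In particular, every good part has a component with at least $m$ tokens.

*Connecting the parts.* Consider any $j$ final parts. In the tree of splits, exactly $j-1$ nodes are lowest common ancestors of two of them. An object adjacent to $d\ge2$ of these parts lies in the separators of at least $d-1\ge d/2$ such nodes. So there are at most $2\kappa(j-1)$ pairs of a part and a neighbor that it shares with another of these parts. Some part therefore shares at most $2\kappa$ neighbors. Placing it last and repeating, we order all parts so that each shares at most $2\kappa$ neighbors with the earlier ones.

Let $A^+$ consist of $A$ and its neighbors that are adjacent to no earlier part. These sets are disjoint. Call a component $C$ of $I[A^+]$ *heavy* if $\omega(C\cap A)\ge m$. The sets $C_i$ are the heavy components, and $S_i=C_i\cap A\cap U$ for the corresponding part $A$. Put $u=\sum_i|S_i|$. Every good part supplies a heavy component, so $u\ge mq_0$.

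The set $X$ and the nonheavy components meeting $X$ together contain at most $m|X|$ tokens. The remaining nonheavy components of $I[A^+]$ are components of $I[A]$ with neighborhoods in $N(A)\setminus A^+$. By (∗), they have fewer than $m$ tokens for each $A$. Using (4),
$$|U|\le u+m(\sigma+q)\le u+m^2q_0\le(m+1)u.$$

Finally, a separation of order $k\le\kappa$ splits no final part. One of its sides therefore has at most $g(3k)+k\le f(k)$ elements of $S_i$. ∎

### 6.2 Ordering The Sets

The next lemma is the only place where we use tameness.

**Lemma 8.** *There is an MSO₂ formula, depending only on $f$ and $t$, which with suitable parameters defines a disjoint union of linear orders, one on each $S_i$.*

*Proof.* The set $\bigcup_iS_i$ and the union of spanning trees of the sets $C_i$ are parameters. They define the partition into the sets $S_i$. Further parameters give a rooted depth-first forest of $I$. Each $S_i$ lies in one of its trees, and we order $S_i$ by preorder. It suffices to define a total preorder on siblings which distinguishes any two whose subtrees meet the same $S_i$.

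Let $D_c$ be the vertex set of the subtree at $c$. Its neighborhood consists of proper ancestors of $c$, which are linearly ordered. We first compare siblings lexicographically by these neighborhoods. It remains to handle a class of *twins*, that is, siblings with the same neighborhood $K$.

*Case $|K|<t$.* A set $S_i$ meets at most $2f(t)+1$ subtrees of the class. Otherwise we could divide these subtrees between the sides of a separation with separator $K$ and contradict Lemma 7. If $S_i$ meets two of the subtrees, then the connected set $C_i$ meets $K$. This happens for fewer than $t$ indices $i$. So at most $t(2f(t)+1)$ twins must be distinguished, and we give them distinct colors using parameters.

*Case $|K|\ge t$.* The class has at most $2^{t|K|}$ members. Indeed, if $K$ contains an edge of $G$, there are at most two members, since that object has degree two in $I$. Otherwise, as $|K|\ge3$, the sets $D_c\cap V$ are components of $G-K$ with neighborhood $K$, and tameness applies.

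Mark one member of every class of twins in the forest, small classes included, as its *leader*. The *zone* of a nonleader $c$ consists of $c$ and the descendants reached from it by moving only to leaders. Zones are disjoint. Every $x\in N(D_c)$ has a neighbor in the zone of $c$. To find one, descend from $c$. If the current vertex is not adjacent to $x$, then some child's subtree is, and so is the subtree of that child's leader.

Give the nonleaders of the class distinct $t$-tuples of subsets of $K$. We store the tuples in $t$ edge sets of $I$. If $x$ belongs to the $j$-th subset assigned to $c$, put an edge between $x$ and the zone of $c$ into the $j$-th edge set. The lower end of an edge determines its zone, so different tuples do not interfere. The formula places the leader first and compares the other tuples lexicographically. ∎

Cut each ordered set $S_i$ into consecutive *blocks* of size $m$, discarding the remainder. Since $f(k)\ge m$ for $k>\kappa$, every block is $f$-unbreakable. The number $p$ of blocks satisfies
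$$p\ge\frac{|U|}{2m(m+1)}\ge\frac{|U|}{4m^2}. \tag{5}$$

### 6.3 Writing A Tree Into A Block

Fix a block $S$. A separation $(Y,Y')$ is *small* if $|Y\cap S|\le m/3$. A set $B\subseteq S$ is *free* if every small separation with $B\subseteq Y$ has order at least $|B|$.

**Lemma 9.** *Let $m>3f(v)$. Every set $Z\subseteq S$ with $|Z|>f(v)$ has a free subset of size $v$. If $B,B'$ are free and $v=|B|\le|B'|$, then $I$ has $v$ disjoint paths from $B$ to $B'$.*

*Proof.* Suppose that a separation of order at most $v$ has $|Y\cap S|\le2m/3$. Its other side has more than $f(v)$ elements of $S$. Hence $|Y\cap S|\le f(v)$, and the separation is small.

The empty set is free. Let $B\subseteq Z$ be free of size $j<v$, and consider the small separations of order $j$ with $B\subseteq Y$. One of them is $(B,O)$. Given two of them, the separation $(Y_1\cap Y_2,Y_1'\cup Y_2')$ is small, and so has order at least $j$. Then $(Y_1\cup Y_2,Y_1'\cap Y_2')$ has order at most $j$. It is small by the first paragraph, so its order is exactly $j$. Thus one of these separations has a largest side $Y$, containing all the others. This side has at most $f(v)$ elements of $S$. Adding any element of $Z\setminus Y$ to $B$ gives a free set.

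If the paths did not exist, Menger's theorem would give a separation of order less than $v$ with $B\subseteq Y$ and $B'\subseteq Y'$. By unbreakability, $(Y,Y')$ or $(Y',Y)$ is small. This contradicts the freeness of $B$ or $B'$. ∎

**Definition 4 (Valued tree).** A *valued tree* is a rooted tree whose nodes have colors and positive integer values. Each child has a smaller value than its parent. A node of value $v$ has *length* $3f(v)+1$, and the length of the tree is the sum over its nodes.

**Lemma 10.** *Fix a finite set of colors. There are MSO₂ formulas, depending only on this set, $f$, and $t$, with the following property. For every valued tree of length at most $m$, suitable parameters make them define a copy of the tree in each block, with its colors, its parent relation, and the comparison of values within the copy.*

*Proof.* List the nodes in preorder, visiting siblings in nondecreasing order of value. In each block, give the nodes consecutive intervals of their respective lengths. A node is represented by the first object of its interval. For a node of value $v$, choose a free set of size $v$ in its interval. Parameters mark the starts of the blocks, the starts of the intervals, the colors, and the union of the free sets. With Lemma 8, they determine the free set of each node.

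Let $B,B'$ be the free sets of distinct nodes in one block. By Lemma 9, $|B|\le|B'|$ holds exactly when some edge set of $I$ connects each element of $B$ to an element of $B'$ and to no other element of $B$. This is an MSO₂ condition. The parent of a node is then the nearest preceding node of greater value. ∎

### 6.4 The Hard Function

A *2-lift* of a graph replaces each vertex with two copies and each edge with a perfect matching between the corresponding pairs. Marcus, Spielman and Srivastava (2015, Theorem 5.5 and its proof) show that there are cubic graphs $\Gamma_0=K_{3,3},\Gamma_1,\Gamma_2,\dots$, each a 2-lift of the preceding one, whose second largest adjacency eigenvalues are at most $2\sqrt2$.

We may take the vertex set of $\Gamma_a$ to be $\{1,\dots,6\}\times\{0,1\}^a$. Each of the nine edges $e=\{i,i'\}$ of $\Gamma_0$, with $i<i'$, determines a permutation $\pi_e$ of binary words that preserves lengths and prefixes. The edges of $\Gamma_a$ join $(i,x)$ to $(i',\pi_e(x))$.

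Let $M=6\cdot2^a$. Call a vertex set of $\Gamma_a$ *balanced* if its size is between $M/3$ and $2M/3$. By the standard spectral bound on cuts, the number of edges leaving it is at least $(3-2\sqrt2)\cdot2M/9\ge M/27$.

Take $p$ disjoint copies of $\Gamma_a$, with two variables $z_v,z'_v$ for each vertex. Let $H_{p,a}$ be true when $z=z'$ and $z$ describes an independent set. We need a lower bound that keeps the factor $p$.

**Lemma 11.** *If $M\ge10^4$, every DNNF for $H_{p,a}$ has size at least $p\,2^{M/10^4}$.*

*Proof.* A *certificate* of a model is a tree of true gates obtained by starting at the output and keeping both inputs of each $\wedge$-gate and one input of each $\vee$-gate. Its literals imply the function. No two models differ in just one variable, so a certificate mentions every variable. Let $\mathrm{var}(\gamma)$ be the set of variables below a gate $\gamma$ in the circuit. By decomposability, a certificate through $\gamma$ mentions these variables only below $\gamma$. Hence $\mathrm{var}$ does not change between an $\vee$-gate and its chosen input.

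Call $\gamma$ balanced for a copy if the vertices $v$ of that copy with $z_v\in\mathrm{var}(\gamma)$ form a balanced set. Every certificate has a balanced gate for each copy. To find it, descend to the input with more of these variables until at most $2M/3$ remain.

Suppose that $\gamma$ is balanced for $j_\gamma$ copies. Let $R_\gamma$ be the set of models with a certificate through $\gamma$. Combining one such model on $\mathrm{var}(\gamma)$ with another outside $\mathrm{var}(\gamma)$ gives a model. So every edge $uv$ with $z_u\in\mathrm{var}(\gamma)$ and $z_v\notin\mathrm{var}(\gamma)$ has an endpoint that is zero throughout $R_\gamma$. There are at least $j_\gamma M/27$ such edges, and thus at least $j_\gamma M/81$ such endpoints. A ball of radius two has at most ten vertices. Hence at least $j_\gamma M/810$ of these endpoints are at pairwise distance at least three.

Pick each vertex independently with probability $1/2$, and keep the picked vertices with no picked neighbor. This gives a random model. Each vertex is kept with probability $1/16$, independently for vertices at pairwise distance at least three. With $\delta=2^{-M/10^4}\le1/2$, we get
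$$\Pr[R_\gamma]\le(15/16)^{j_\gamma M/810}\le\delta^{j_\gamma}.$$
Therefore $p\le\sum_\gamma j_\gamma\Pr[R_\gamma]\le\sum_\gamma j_\gamma\delta^{j_\gamma}$. Each term of the last sum is at most $\delta$, which proves the claim. ∎

### 6.5 Expressing The Hard Function In MSO₂

Giving each vertex of $\Gamma_a$ a full address would use too much of a block. Instead, we share parts of the addresses along a tree whose degrees grow quickly with the level.

**Lemma 12.** *There is a constant $C\ge1$, depending only on $f$, with the following property. For each $\ell\ge1$ there is an MSO₂ formula $\varphi_\ell$, depending only on $f,t,\ell$, such that:*

1. *On every graph, $\mathcal F_{\varphi_\ell,G}$ depends on at least $2^\ell n$ variables.*
2. *In the setting of this section, if $m\ge2C$, then fixing some variables of $\mathcal F_{\varphi_\ell,G}$ gives $H_{p,a+\ell}$ for some $a$ with $2^a>m/(2C)$.*

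*Proof.* Choose $d\ge2$ such that $\eta=\exp_{d-1}$ satisfies $3f(v)+1\le\eta(v)$ for all $v$.

*Addresses.* Let $Q_0(j)=\{1,\dots,j\}$, and let $Q_{i+1}(j)$ be the power set of $Q_i(j)$. An *address of level $j$* is an element of $Q_d(j)$. There are $2^{\eta(j)}$ of them. Represent an element of $Q_0(j)$ by a leaf with that value. For $i\ge1$, represent an element of $Q_i(j)$ by a node of value $j+i$ whose subtrees represent its members. An address then has at most $(1+\eta(j))^d$ nodes.

Equality of addresses is definable by a recursion of fixed depth $d$. At the bottom we compare values. Above it, each child of either node must equal some child of the other.

*The main tree.* Let $a\ge1$. Cut the positions of a word of length $a$ into segments of lengths $\eta(1),\eta(2),\dots$, starting from the right. The leftmost segment may be shorter. The nodes of level $j$ are the prefixes obtained by deleting segments $1,\dots,j-1$ from words in $\{0,1\}^a$. The parent of a node is obtained by deleting one more segment. Thus the *main leaves*, at level one, are the words of length $a$, and the root is the empty word. A node of level $j$ has value $j+d+1$.

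Fix an injective coding of the contents of segment $j$ by addresses of level $j$. Attach ten addresses as additional subtrees to each nonroot node $u$ of level $j$. Its *own address* codes the last segment of $u$. For each edge $e$ of $\Gamma_0$, its *$e$-address* codes the last segment of $\pi_e(u)$. Colors distinguish main nodes, main leaves, and the ten kinds of addresses.

Let $x,y$ be main leaves. Then $y=\pi_e(x)$ holds exactly when, for all nonroot ancestors $u$ of $x$ and $u'$ of $y$ with equal values, the $e$-address of $u$ equals the own address of $u'$. Here a leaf counts as its own ancestor. So a fixed formula defines each $\pi_e$ on the main leaves.

*The length.* A main node of level $j$ and its addresses have total length at most
$$c_j=11\,(1+\eta(j))^d\,\eta(j+d+1).$$
The node has at least $L_j$ main leaves below it, where $L_1=L_2=1$ and $L_j=2^{\eta(j-2)}=\eta(2^{j-2})$ for $j\ge3$. This includes the root, for which segment $j-2$ has full length. For positive integers $x,c$ we have $\eta(x)^c\le\eta(cx)$. Hence, for all sufficiently large $j$,
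$$2^jc_j\le\eta(j+d+1)^{d+3}\le\eta\big((d+3)(j+d+1)\big)\le L_j .$$
Thus $C=\sum_{j\ge1}c_j/L_j$ is finite, and the tree has length at most $C2^a$. Take the largest $a$ with $C2^a\le m$.

*The formula.* In the color of each main leaf $x$, also store nine permutations of $\{0,1\}^\ell$. The one for $e$ maps $z$ to the last $\ell$ bits of $\pi_e(xz)$. The number of colors depends only on $\ell$. By Lemma 10, we can define the colored tree in every block.

Introduce free variables $Z_{i,z},Z'_{i,z}\subseteq O$ for $1\le i\le6$ and $z\in\{0,1\}^\ell$. Membership of a main leaf $x$ in $Z_{i,z}$ selects the vertex $(i,xz)$ in that block's copy of $\Gamma_{a+\ell}$. Adjacency in this copy is defined by the formulas for $\pi_e$ and the stored permutations. The formula $\varphi_\ell$ says that no two adjacent vertices are selected, and that $Z'_{i,z}=Z_{i,z}$ for all $i,z$. The parameters remain free variables, and the formula does not test whether they are valid. We translate it to $G$ as in Section 2.2.

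Taking all sets $Z_{i,z},Z'_{i,z}$ empty satisfies the formula, and changing one of their decision variables falsifies it. This proves (1). For (2), fix the parameters as above, and exclude all objects other than main leaves from these sets. ∎

### 6.6 Proof Of The Lower Bound

*Proof of Theorem 2.* Given $h$ and $t$, take $\theta,b,f,C$ as above. Fix an integer $\mu_0>2\max(2C,f(t),b(0))$. None of these constants depends on $\ell$, so we can choose $\ell$ with
$$2^\ell\ge4\theta^{2\mu_0}\qquad\text{and}\qquad 2^\ell\ge10^4\,C\,(6+4\log\theta).$$
Let $G$ be $t$-tame, and let $D$ be the minimum size of a DNNF for $\mathcal F_{\varphi_\ell,G}$. We show that the hierarchy $T$ of Section 5 satisfies $\mathrm{cost}_h(T)\le D$.

There are at most $2n$ clusters. By Section 5.4 and Lemma 12(1), those not created by a step of weight at least $\mu_0$ contribute at most
$$2n\theta^{2\mu_0}\le2^\ell n/2\le D/2.$$

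Let $\mu\ge\mu_0$ be the weight of some step, and consider the state just before the first such step. Put $m=\lceil\mu/2\rceil$, so that $m>f(t)$ and $m\ge2C$. The graph $\Gamma_{a+\ell}$ given by Lemma 12 has at least $2^\ell m/C\ge10^4(6+4\log\theta)m$ vertices. Lemma 11 and (5) yield
$$D\ge\frac{|U|}{4m^2}\,2^{6m}\theta^{4m}\ge|U|\,2^\mu\theta^{2\mu}. \tag{6}$$
In this state there are at most $|U|$ pieces, and every step decreases their number. So there are at most $|U|$ steps of weight $\mu$. Together they contribute at most $|U|\theta^{2\mu}\le2^{-\mu}D$. The sum over all $\mu\ge\mu_0$ is at most $D/2$. Hence $\mathrm{cost}_h(G)\le\mathrm{cost}_h(T)\le D$. ∎

*Proof of Theorem 3.* Let $h_0$ be given by Theorem 1 for $\varphi$. Run the procedure of Section 5 with $h_0$, and build the SDD along the resulting hierarchy $T$. Let $\varphi_\ell$ and $D$ be as in the preceding proof for $h_0$ and $t$. Theorem 1 applied to $\varphi_\ell$ gives an $h_1$ with
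$$\mathrm{cost}_{h_0}(T)\le D\le2\,\mathrm{cost}_{h_1}(G)\le\mathrm{cost}_{h_1+1}(G).$$
So $h=h_1+1$ gives the size bound. By (6), every step has $\mu<\mu_0$ or $2^\mu\le D$. There are fewer than $n$ steps, so Lemma 6 and Theorem 1 give the time bound. ∎

## 7 Additional Notes

### 7.1 Linear Size With Almost Logarithmic Treewidth

**Lemma 13.** *Fix $h$ and $w$. If deleting $p\ge1$ edges from $G$ leaves treewidth at most $w$, then $\mathrm{cost}_h(G)\le O(n)+2^{O(p)}$.*

*Proof.* Take the binary hierarchy used in (2) for the remaining graph, viewed as a tree. Mark its root and the singletons of the endpoints of the deleted edges. Close the marked set under lowest common ancestors. At most $4p$ nodes are marked. Removing them leaves at most $8p$ components, each with at most one marked node directly below it.

For an unmarked node, collect the objects whose singletons lie below it in its component. This set is a cluster or a difference of two clusters, so its boundary has size at most $2w+2$. Restoring the edges does not change this boundary. Their endpoints are objects outside the set, so any endpoint touched by the set was already in its boundary.

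The nonempty sets obtained, together with $O$ and all singletons, form a hierarchy of $G$. Its root has at most $11p$ children and every other cluster has at most two. All boundaries have size at most $2w+2$. ∎

For fixed $w$ and $p=o(\log n)$, every formula therefore has SDDs of linear size. For example, take an expander $\Gamma_a$ with $M$ vertices and subdivide its edges until $M=o(\log n)$. Deleting $O(M)$ edges leaves a forest, while the treewidth is $\Omega(M)$. So linear size is compatible with any treewidth that is $o(\log n)$.

### 7.2 Exponential Size With Very Small Treewidth

**Lemma 14.** *If $S$ is $\exp_h$-unbreakable and $|S|\ge2$, then $\mathrm{cost}_{h+1}(G)\ge2^{|S|/2}$.*

*Proof.* In any hierarchy, take a minimal cluster $A$ containing more than half of $S$. It is not a singleton. Each child $B$ contains at most half of $S$ and gives a separation $(B\cup\partial B,(O\setminus B)\cup\partial B)$ of order $\lambda(B)$. Hence $|B\cap S|\le\exp_h(\lambda(B))$. The product of $\exp_{h+1}(\lambda(B))$ over the children is thus at least $2^{|A\cap S|}$. ∎

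Fix $j\ge1$ and consider the grid with $w$ rows and $\exp_j(w)$ columns. For a separation of order $k<w$, the rows and columns avoiding the separator form a connected set in $I$. The side not containing this set has at most $k^2$ grid vertices. For $k\ge w$, we have $|V|\le\exp_{j+2}(k)$. So $V$ is $\exp_{j+2}$-unbreakable.

Grids are $3$-tame. By Lemma 14 and Theorem 2, a single formula requires DNNFs of size at least $2^{|V|/2}$ on all these grids. Their treewidth is at most the $j$-fold iterated logarithm of $|V|$.

### 7.3 The Threshold In The Definition Of Tameness

Consider $G=K_{k,L}$, where $L\le\exp_2(k)$ and $(\log L)/k\to\infty$. A separator of size $j<k$ misses some vertex $u$ of the small side. All but at most $j$ vertices of the large side remain connected to $u$. The large side is therefore $\exp_2$-unbreakable, and $\mathrm{cost}_3(G)\ge2^{L/2}$.

On the other hand, $\mathcal F_{\varphi,G}$ is invariant under permutations of the large side. An ordered binary decision diagram can first read the variables of the small side. It then reads each vertex of the large side together with its edges, and counts the occurrences of each of the $2^{O(k)}$ possible patterns. For every fixed $\varphi$, this gives a DNNF of size $(L+1)^{2^{O(k)}}=2^{L^{o(1)}}$.

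The small side is the only set $K$ that violates Definition 2. Hence Theorem 2 becomes false if $2^{t|K|}$ is replaced by any function $2^{\omega(|K|)}$.

## 8 Conclusion

The cost of a hierarchy bounds the size of compressed SDDs for CMSO₂ formulas on all graphs. On $t$-tame graphs it also gives a matching lower bound for the logic as a whole, with no loss depending on $n$. Corollary 4 thus replaces bounded treewidth with a necessary and sufficient condition on these graphs. It also shows that passing from compressed SDDs to general DNNFs does not enlarge the family of tame classes on which all formulas have small representations.

We leave two questions open. First, Section 7.3 shows that an exact measure for arbitrary graphs must account for large families of interchangeable components, and we do not know the right form of such a measure. Second, it would be interesting to find a similar characterization for ordered binary decision diagrams, extending the pathwidth theorem of Kučera and Martinek.

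## References

- Amarilli, A., P. Bourhis and P. Senellart (2016). Tractable lineages on treelike instances: limits and extensions. *PODS*. arXiv:1604.02761.
- Amarilli, A., F. Capelli, M. Monet and P. Senellart (2020). Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems* 64. arXiv:1811.02944.
- Amarilli, A., M. Monet and P. Senellart (2018). Connecting width and structure in knowledge compilation. *ICDT*. arXiv:1709.06188.
- Bertram, C., D. Haun, M. V. Jensen and T. Korhonen (2025). Dynamic meta-kernelization. arXiv:2511.03461.
- Blumensath, A. and B. Courcelle (2014). Monadic second-order definable graph orderings. *Logical Methods in Computer Science* 10. arXiv:1310.8148.
- Bodlaender, H. L., F. V. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh and D. M. Thilikos (2016). (Meta) Kernelization. *Journal of the ACM* 63. arXiv:0904.0727.
- Bova, S., F. Capelli, S. Mengel and F. Slivovsky (2014). A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.
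- Bova, S. and S. Szeider (2017). Circuit treewidth, sentential decision, and query compilation. *PODS*. arXiv:1701.04626.
- Courcelle, B. (1990). The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. *Information and Computation* 85.
- Darwiche, A. (2011). SDD: a new canonical representation of propositional knowledge bases. *IJCAI*.
- Frick, M. and M. Grohe (2004). The complexity of first-order and monadic second-order logic revisited. *Annals of Pure and Applied Logic* 130.
- Kreutzer, S. and S. Tazari (2010). Lower bounds for the complexity of monadic second-order logic. *LICS*. arXiv:1001.5019.
- Kučera, P. and P. Martinek (2026). Parameterized complexity of representing models of MSO formulas. arXiv:2604.08707.
- Lokshtanov, D., F. Panolan, S. Saurabh, J. Xue and M. Zehavi (2026). Fine-grained bounds for Courcelle's theorem. arXiv:2607.02033.
- Lokshtanov, D., M. S. Ramanujan, S. Saurabh and M. Zehavi (2018). Reducing CMSO model checking to highly connected graphs. *ICALP*. arXiv:1802.01453.
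- Makowsky, J. A. and J. P. Mariño (2003). Tree-width and the monadic quantifier hierarchy. *Theoretical Computer Science* 303.
- Marcus, A. W., D. A. Spielman and N. Srivastava (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182. arXiv:1304.4132.
- Robertson, N. and P. D. Seymour (1991). Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B* 52.
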